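# The Price of Fully-Static Schedules in Resource-Constrained Iterative Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case loss of throughput caused by restricting a loop to *fully-static* (1-periodic) schedules under resource constraints is analyzed. We assume that each operation occupies one resource without preemption and that successive iterations of the same operation do not overlap. Existing guarantees are linear in the number of resource types. Let $n$ be the number of operations and let $\Lambda(n)=\ln n/\ln\ln n$.

(1) If each operation has a prescribed resource type, some fully-static schedule is within a factor $O(\Lambda(n)^2)$ of the best schedule, periodic or not. For equal execution times the factor is $O(\Lambda(k))$, where $k$ is the number of types. (2) Both bounds are tight up to constants, and they remain tight if the loop may be unfolded up to $n^{1/5}$ times. (3) If the resource type may change from iteration to iteration, the bounds in terms of $n$ (now also bounding the number of types) hold with an additional factor $O(\log\log n)$. (4) If an operation may occupy several resources at once, the loss can be $\Omega(\sqrt n)$. The upper bounds are existence results.

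# Chapter 1. Introduction

Iterative scheduling problems arise in software pipelining, in the synthesis of signal processing hardware and in cyclic manufacturing. A set of operations is executed infinitely often on a limited set of resources, and the average time per iteration is to be minimized.

Most methods restrict the form of the solution. In modulo scheduling [RG81], all iterations have the same timing. The flow model of Teich and Thiele [TT96] also binds all iterations of an operation to the same resource. Its authors point out that this has a price: in their Section 4.4, the best fully-static schedule has iteration interval 4, although 3 can be achieved.

In the following, we ask how large this price can be. The answer tells how far an exact solution of a periodic model can be from the true optimum.

## 1.1 Bounds for periodic schedules

Unfolding as a means of reaching the optimal rate was studied by Parhi and Messerschmitt [PM91]. Hanen and Munier [HM95] studied dominance properties of cyclic schedules on parallel processors.

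For identical processors, Gasperoni and Schwiegelshohn [GS94] compute a periodic schedule within a factor 2 of the optimum, plus a term bounded by the largest execution time. Calland, Darte and Robert [CDR98] refined this method by retiming. Benabid and Hanen [BH11] extended it to $k$ resource types, with a factor slightly below $k+1$ and an additive term. These are polynomial-time algorithms.

We are not aware of an earlier general bound that is sublinear in $k$, even an existential one. Nor do we know an earlier family with unbounded loss under the assumptions made here.

## 1.2 Overview

Throughout, operations are non-preemptive and do not overlap their own next iteration. Except in Section 5.4, each occupies one resource.

Here, we will 1) show that for prescribed resource types the loss is $O(\Lambda(n)^2)$, and $O(\Lambda(k))$ for equal execution times. We 2) extend the bounds in terms of $n$ to module selection at the cost of a factor $O(\log\log n)$. Finally, we 3) construct specifications that match the bounds in 1), even against schedules that are unfolded up to $n^{1/5}$ times.

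Chapter 2 contains the definitions and the theorems. The upper bounds are proved in Chapters 3 and 4, and the lower bounds in Chapter 5. We close with a summary.

# Chapter 2. Static and General Schedules

## 2.1 Notation and problem formulation

We use the terminology of [TT96].

**Definition 2.1 (Specification)** A *specification* consists of

- an *iterative problem graph* $G(V,E,s)$ with index displacements $s:E\to\mathbf N_0$, in which each directed cycle has positive total displacement;
- a set $V_T$ of *resource types*, with $\alpha(r)\ge1$ instances of type $r$;
- for each $v\in V$, a non-empty set of admissible types $r$ with execution times $w(v,r)>0$.

Each type is admissible for some operation. There is *no module selection* if each $v$ has exactly one admissible type $r(v)$. We then write $d_v=w(v,r(v))$.

In the following, $n\ge16$ and $k\ge16$ are upper bounds on $|V|$ and $|V_T|$. The ratio of the largest to the smallest execution time is $W$, and $\Lambda(x)=\ln x/\ln\ln x$. All implied constants are absolute.

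**Definition 2.2 (Schedule)** A *schedule* assigns to each *execution* $(v,h)\in V\times\mathbf N_0$ a start time $t(v,h)\ge0$ and an instance of an admissible type $r$. The execution occupies this instance during $[t(v,h),c(v,h))$, where $c(v,h)=t(v,h)+w(v,r)$. We require:

- (D) $t(v,h)\ge c(u,h-s)$ for each edge $(u,v)$ with displacement $s$ and each $h\ge s$;
- (R) executions on the same instance do not overlap;
- (N) $t(v,h+1)\ge c(v,h)$.

Condition (N) excludes a trivial loss. Without it, a single operation could run on all instances simultaneously, which no static binding can imitate.

**Definition 2.3 (Iteration interval)** Let $C_N$ be the time at which iterations $0,\dots,N-1$ are finished. The *iteration interval* of a schedule is $\liminf C_N/N$. Its infimum over all schedules is $P^*$.

A schedule is *$K$-periodic* if, for some $H$, each execution $(v,h+K)$ starts exactly $H$ after $(v,h)$ and uses the same instance. Its iteration interval is $H/K$, and $P_K$ denotes the infimum of this value. A 1-periodic schedule is called *fully-static*.

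Clearly $0<P^*\le P_K\le P_1$. A $K$-periodic schedule is a fully-static schedule of the loop unfolded $K$ times.

**Example 2.1** Take a chain of three operations of length 2 on two identical processors [TT96, Example 4.6]. Then $P_1=4$ and $P_2=P^*=3$.

## 2.2 Bounds on the loss

### 2.2.1 Idea of the approach

The two classical lower bounds on $P^*$ are the load per resource and the largest ratio of length to displacement of a cycle. They are too weak for our purpose.

**Example 2.2** Take $k$ groups of $k$ unit operations, each group with a single resource of its own. Let all of group $i$ precede all of group $i+1$, and close the ring with displacement 1. Both classical bounds equal $k$, but $P^*=k^2$.

Hence we work with a nearly optimal schedule itself. Each operation copies its start time from one of its iterations. This iteration is selected by a randomly perturbed minimum, which preserves the data dependencies. The result is periodic and overloads the resources only slightly. The overload is then removed.

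For the lower bounds, many iterations travel around a ring as a *convoy*. Distant parts of the ring are then never active together and can share resources for free. A schedule with small $K$ cannot move its iterations in this way.

### 2.2.2 Existing approaches

Several tools come from non-iterative scheduling. Random delays go back to [LMR94, SSW94]. Goldberg et al. [GPSS01] remove overload in job shops with a bound of the same squared form, and Lemma 3.2 is a periodic counterpart of that step. Selection by exponentially shifted minima is used for graph decompositions in [MPX13].

Our lower bound uses stages that occupy random sets of resources, in the spirit of [Gha15]. It also uses chains of widely different frequencies, as in [FS02, MS11].

The scheduling bounds just named compare a makespan with load and path length. They do not relate periodic to non-periodic schedules.

### 2.2.3 Main theorems

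**Theorem 2.1 (Upper bound)** *Each specification without module selection satisfies*
$$P_1=O\!\left(\Lambda(k)\Bigl(1+\frac{\ln\min\{n,W\}}{\ln\ln k}\Bigr)\right)\cdot P^*.$$
*In particular, taking $k=n$, we have $P_1=O(\Lambda(n)^2)P^*$. For equal execution times, $P_1=O(\Lambda(k))P^*$.*

**Theorem 2.2 (Lower bound)** *For each sufficiently large $n$ there are two specifications without module selection, with at most $n$ operations and types and one instance per type, such that for all $K\le n^{1/5}$:*

1. *the first satisfies $P_K=\Omega(\Lambda(n)^2)P^*$;*
2. *the second has equal execution times and satisfies $P_K=\Omega(\Lambda(n))P^*$.*

Without module selection, the worst case of $P_K/P^*$ is therefore $\Theta(\Lambda(n)^2)$ for each $1\le K\le n^{1/5}$. For equal execution times it is $\Theta(\Lambda(n))$.

# Chapter 3. Construction of Fully-Static Schedules

In this chapter and the next, we choose the unit of time such that $P^*=1/2$. Then there are a schedule $t$ and arbitrarily large $N$ with $C_N\le N$. We fix $t$ and a sufficiently large such $N$, and consider only iterations $h<N$ of $t$. Let $\sigma=\sum_{e\in E}s(e)$.

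## 3.1 Elimination of overload

**Definition 3.1 (Relaxed schedule)** A *relaxed schedule* consists of an admissible type $r(v)$ for each $v$, with $d_v=w(v,r(v))$, a period $\Pi\ge\max_v d_v$, and real numbers $T(v)$ such that
$$T(v)+s\Pi\ \ge\ T(u)+d_u \tag{3.1}$$
for each edge $(u,v)$ with displacement $s$.

Operation $v$ is *active* at $x$ if $x\in[T(v),T(v)+d_v)+\Pi\mathbf Z$. The *overload* and the *mean overload* are
$$\omega(x)=\max_r\frac{|\{v: r(v)=r,\ v\text{ active at }x\}|}{\alpha(r)},\qquad \bar\omega=\frac1\Pi\int_0^\Pi\omega(x)\,dx .$$

We need the rounding theorem of Lenstra, Shmoys and Tardos.

**Lemma 3.1 ([LST90])** *Let jobs of size at most $p$ be distributed fractionally over bins. Then each job can be assigned to one of the bins that hold a positive part of it, such that the load of each bin increases by at most $p$.*

**Lemma 3.2 (Elimination of overload)** *For each relaxed schedule and each integer $\rho\ge2$,*
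$$P_1\le\Bigl(1+2(\bar\omega+\rho)\bigl(2+\log_\rho\min\{n,W\}\bigr)\Bigr)\Pi .$$

**Proof:** 1) Call $v$ *tiny* if $d_v\le\Pi/n$. Let $f_i=\Pi/\rho^i$. An operation that is not tiny has *level* $i\ge1$ if $f_i<d_v\le\rho f_i$. The number $I$ of levels that occur is at most $2+\log_\rho\min\{n,W\}$.

For each of these levels, let $\Gamma_i$ be the grid $\xi+f_i\mathbf Z$ modulo $\Pi$. Averaging over $\xi\in[0,\Pi)$ shows that $\xi$ can be chosen with
$$\sum_i\sum_{x\in\Gamma_i}f_i\,\omega(x)\le I\bar\omega\Pi. \tag{3.2}$$

2) The interval $[T(v),T(v)+d_v)$ of an operation of level $i$ contains at least $\lfloor d_v/f_i\rfloor\ge d_v/(2f_i)$ points of $\Gamma_i$. Distribute $d_v$ equally over them. A point $x$ receives work at most $2f_i\alpha(r)\omega(x)$ of type $r$.

Apply Lemma 3.1 to each level and each type. Each $v$ obtains a grid point $x_v\in[T(v),T(v)+d_v)$, and the work of each type at a point grows by at most $\rho f_i$.

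By list scheduling, jobs of total length $A$ and maximum length $p$ need time at most $A/\alpha+p$ on $\alpha$ instances. Hence the operations of level $i$ assigned to $x$ can be executed in a *slot* of length $2f_i(\omega(x)+\rho)$, with different types in parallel. A tiny operation obtains its own slot, of length $d_v$, at the point $x_v=T(v)$.

3) Concatenate all slots in the order of their points in $[0,\Pi)$, breaking ties arbitrarily. By (3.2), the total length is at most $\Pi+2I(\bar\omega+\rho)\Pi$. Repeat this sequence periodically, and execute $(v,h)$ in its slot in repetition $h+\lfloor x_v/\Pi\rfloor$. Conditions (R) and (N) hold by construction.

For each edge, (3.1) gives $x_u+(h-s)\Pi<x_v+h\Pi$. Thus $(u,h-s)$ lies in an earlier slot than $(v,h)$, and (D) holds. A common shift makes all start times non-negative. □

## 3.2 Selection of iterations

For the rest of this chapter there is no module selection. From (N), (R) and $C_N\le N$, we obtain
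$$d_v\le1,\qquad \sum_{v:\,r(v)=r}d_v\le\alpha(r). \tag{3.3}$$

We first show that an arbitrary sequence has few near-minima once a random walk is added to it.

**Lemma 3.3 (Near-minima)** *Let $a_0,\dots,a_{N-1}$ be real numbers, and let $X_1,\dots,X_N$ be independent exponential variables of mean 1. Let $C(X)$ be the set of indices $h$ for which $a_h+X_1+\dots+X_h$ exceeds the minimum of these $N$ values by at most 1. Then for each integer $j\ge1$,*
$$\Pr[\,|C(X)|\ge55j\,]\le e^{-j}.$$

**Proof:** Let $h\in C(X)$, and let $X'$ arise by adding 3 to $X_{h+1}$. Values with index at most $h$ are unchanged, and all others increase by 3. The minimum increases by an amount in $[0,1]$. Hence $h=\max C(X')$, and all smaller elements of $C(X)$ belong to $C(X')$.

For a $j$-element set $A\subseteq C(X)$, apply this step to the elements of $A$ in decreasing order, and call the result $X^A$. From $X^A$ and $j$ we can recover $A$. Indeed, the smallest element of $A$ is $\max C(X^A)$, so the last step can be undone, and so on.

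Therefore the sets $\{X^A: A\subseteq C(X)\}$ are disjoint for different $j$-element sets $A$. Each is a translate of the event $A\subseteq C(X)$ and has $e^{-3j}$ times its probability. Summing over $A$ gives
$$\mathbf E\binom{|C(X)|}{j}\le e^{3j}.$$
The claim follows from Markov's inequality, because $\binom{55j}{j}\ge55^j\ge e^{4j}$. □

Now define
$$a(v,h)=t(v,h)+\lfloor t(v,h)\rfloor-5h+X_1+\dots+X_h,\qquad \ell(v)=\min_{h<N}a(v,h).$$
An execution $(v,h)$ is a *candidate* of $v$ if $a(v,h)\le\ell(v)+1$. Let $J=55\lceil\ln k\rceil$, and call $v$ *crowded* if it has more than $J$ candidates.

By Lemma 3.3, each $v$ is crowded with probability at most $1/k$. By (3.3), the quantity
$$Q=\sum_{v\text{ crowded}}d_v/\alpha(r(v))$$
has expectation at most 1. Markov's inequality gives $\Pr[Q>3]\le1/3$ and $\Pr[\sum_hX_h>2N]\le1/2$. From now on we fix $X$ with
$$Q\le3,\qquad \sum_hX_h\le2N. \tag{3.4}$$

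Then $\ell(v)\le a(v,N-1)\le5-N$, whereas $a(v,h)\ge-5\sigma$ for $h<\sigma$. As we may assume $N>5\sigma+6$, every candidate has $h\ge\sigma$.

The *piece* $(h,b)$ is the set of executions $(v,h)$ with $\lfloor t(v,h)\rfloor=b$. On a piece, $a-t$ is constant. Each piece $\pi$ will receive a delay $Y_\pi\in[0,1]$. Writing $\pi(v,h)$ for the piece of $(v,h)$, we set
$$T(v)=\min_{h<N}\bigl(a(v,h)+Y_{\pi(v,h)}\bigr). \tag{3.5}$$
We have $\ell(v)\le T(v)\le\ell(v)+1$, and the minimum is attained at a candidate.

**Lemma 3.4 (Data dependencies)** *For any delays in $[0,1]$, $T$ is a relaxed schedule with period 6.*

**Proof:** Consider an edge $(u,v)$ with displacement $s$. Let $h$ attain the minimum for $v$. Then $h\ge\sigma\ge s$.

1) Let $s=0$, and let $(u,h)$ and $(v,h)$ lie in the same piece $\pi$. Then $T(v)\ge a(u,h)+d_u+Y_\pi\ge T(u)+d_u$.

2) Let $s=0$, and let the pieces differ. Then $\lfloor t(v,h)\rfloor\ge\lfloor t(u,h)\rfloor+1$. Hence $T(v)\ge a(u,h)+d_u+1\ge T(u)+d_u$.

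3) Let $s\ge1$. Then
$$T(v)\ge a(u,h-s)+d_u-5s\ge T(u)-1+d_u-5s\ge T(u)+d_u-6s.\qquad\square$$

## 3.3 Analysis of the overload

Counting all candidates would only bound the overload by $O(\log k)$. To obtain the exact order, we use that each operation is executed by just one of its candidates.

Let $\lambda=\ln(J+1)$. Choose the delays independently, with distribution function $F(y)=(e^{\lambda y}-1)/J$ on $[0,1]$. The density satisfies
$$F'=\lambda\,(F+1/J). \tag{3.6}$$

**Lemma 3.5 (Poisson tail)** *Fix a time $x$ and a type $r$, and let $\alpha=\alpha(r)$. Let $Z_r$ be the number of uncrowded operations of type $r$ that are active at $x$. Then for each $\theta>0$,*
$$\mathbf E\,(1+\theta)^{Z_r/\alpha}\le e^{2\lambda\theta}.$$

**Proof:** 1) An operation $v$ can be active at $x$ only if $[\ell(v),\ell(v)+2)$ contains a point $x_v\equiv x\pmod 6$. This point is then unique, and $v$ is active exactly if $T(v)\le x_v<T(v)+d_v$. In this proof we consider only uncrowded operations of type $r$ for which $x_v$ exists, and only their candidates.

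A candidate satisfies $-1\le x_v-a(v,h)<2$. If candidates of $u$ and $v$ lie in the same piece, their $a$-values differ by less than 1. Then $|x_u-x_v|<4$, and so $x_u=x_v$. We denote this common point by $x_\pi$.

2) Reveal the delays one at a time in a fixed order. An operation $v$ is *open* until a piece $\pi$ is revealed that contains a candidate $(v,h)$ with $a(v,h)+Y_\pi\le x_v$. This piece *closes* $v$.

Just before $Y_\pi$ is revealed, consider the candidates in $\pi$ of open operations. For real $y$, let $R_\pi(y)$ be the number of them with
$$a(v,h)+y\le x_\pi<a(v,h)+y+d_v.$$
As $a-t$ is constant on $\pi$, the executions counted here run simultaneously in the given schedule. Hence $R_\pi(y)\le\alpha$. Summing over the same candidates, let
$$A_\pi(y)=\int_y^\infty R_\pi(z)\,dz=\sum\min\bigl\{d_v,\ \max\{0,\,x_\pi-a(v,h)-y\}\bigr\}.$$

An operation contributes to $A_\pi(Y_\pi)$ only if $\pi$ closes it. If $v$ is active at $x$, it is closed by some piece $\pi$. Its candidate there satisfies $a(v,h)+Y_\pi\ge T(v)>x_v-d_v$, so it is counted in $R_\pi(Y_\pi)$. With (3.3), we obtain
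$$\sum_\pi A_\pi(Y_\pi)\le\alpha,\qquad \sum_\pi R_\pi(Y_\pi)\ge Z_r. \tag{3.7}$$

3) Condition on the delays revealed before $\pi$. Put
$$g(y)=\exp(-\lambda\theta A_\pi(y)/\alpha),\qquad M_\pi=(1+\theta)^{R_\pi(Y_\pi)/\alpha}\,g(Y_\pi).$$
The function $g$ is continuous, and $g'=\lambda\theta R_\pi g/\alpha$ except at finitely many points. Since $0\le R_\pi/\alpha\le1$, we have $(1+\theta)^{R_\pi/\alpha}\le1+\theta R_\pi/\alpha$. By (3.6), the conditional expectation of $M_\pi$ is at most
$$\int_0^1F'\,\Bigl(g+\frac{g'}\lambda\Bigr)=\int_0^1(Fg)'+\frac1J\int_0^1g'=g(1)+\frac{g(1)-g(0)}J\le1+\frac{1-g(0)}J .$$

Let $D_\pi$ be the total length of all considered candidates in $\pi$, open or not. This number does not depend on the delays, and $A_\pi(0)\le D_\pi$. Hence the last expression is at most $\exp(\lambda\theta D_\pi/(\alpha J))$.

4) Uncrowded operations have at most $J$ candidates, so $\sum_\pi D_\pi\le J\alpha$. Therefore $\mathbf E\prod_\pi M_\pi\le e^{\lambda\theta}$. On the other hand, (3.7) gives $\prod_\pi M_\pi\ge(1+\theta)^{Z_r/\alpha}e^{-\lambda\theta}$. □

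**Proof of Theorem 2.1:** Take $\theta=\sqrt{\ln k}$, and note that $\lambda=O(\ln\ln k)$. For each $x$, Jensen's inequality and Lemma 3.5 give
$$\mathbf E\max_r\frac{Z_r}{\alpha(r)}\le\frac{\ln k+2\lambda\theta}{\ln(1+\theta)}=O(\Lambda(k)).$$
By (3.4), the crowded operations add at most $Q/6\le1/2$ to the mean overload. Integrating over $x$, we find delays for which $\bar\omega=O(\Lambda(k))$.

By Lemma 3.4, $T$ is a relaxed schedule with period $6=12P^*$. Lemma 3.2 with $\rho=\lceil\Lambda(k)\rceil$ finishes the proof, since $\ln\rho=\Theta(\ln\ln k)$. □

# Chapter 4. Module Selection

In this chapter, an operation may use different types, with different execution times, in different iterations. The rule (3.5) might then favor iterations that all use the same scarce type. We therefore sample iterations uniformly. The first step is a retiming, as in [GS94, CDR98], but it is derived from the average start times of the given schedule.

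**Theorem 4.1 (Module selection)** *Each specification with at most $n$ operations and at most $n$ types satisfies*
$$P_1=O\!\left(\ln n\,\Bigl(1+\frac{\ln\min\{n,W\}}{\ln\ln n}\Bigr)\right)\cdot P^*.$$

**Proof:** 1) *Retiming.* Let $\bar t(v)$ and $\bar c(v)$ be the averages of $t(v,h)$ and $c(v,h)$ over $h<N$. By (N), $\bar c(v)\le\bar t(v)+1$.

All times lie in $[0,N]$. Summing (D) over $s\le h<N$ therefore gives $\bar t(v)\ge\bar t(u)-s$ for each edge. With $z(v)=\lfloor\bar t(v)\rfloor$, we obtain
$$s'(u,v):=s+z(v)-z(u)\ge0.$$
Call an edge *tight* if $s'=0$. Tight edges form an acyclic graph, because $s$ and $s'$ have the same sum on each cycle.

*Round* $m$ consists of the executions $(v,m-z(v))$ whose index lies in $[0,N)$. In this proof, the *piece* $(m,b)$ consists of those executions of round $m$ that run entirely within $[4b,4b+8)$. Each execution lies in at most two pieces.

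2) *Paths lie in many pieces.* Suppose there is a tight path from $u$ to $v$, possibly with $u=v$. Every such path has total displacement $s=z(u)-z(v)\le\sigma$. The numbers $c(v,h)-t(u,h-s)$ are positive for $s\le h<N$, and their sum is at most
$$N\bigl(\bar c(v)-\bar t(u)+s\bigr)<2N.$$
For $N\ge4\sigma$, at least $N/4$ of these numbers are at most 4. For each such $h$, one piece of round $h+z(v)$ contains executions of all nodes on all tight paths from $u$ to $v$, in a feasible order. We say that this piece *covers* $(u,v)$.

3) *Sampling.* Select each piece independently with probability $p=12\ln n/N$. A given pair remains uncovered with probability at most $n^{-3}$. Hence all pairs joined by tight paths are covered with probability at least $1-1/n$.

Move each selected piece $(m,b)$ by $-4b+Y$, where $Y$ is uniform in $[0,8]$ and independent for different pieces. Each execution in it keeps its type and becomes an *offer* for its operation. All offers lie in $[0,16)$.

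Let $Z_r(x)$ count the offers of type $r$ that contain $x$. Pieces contribute to it independently, each at most $\alpha(r)$. The given schedule performs work at most $\alpha(r)N$ on type $r$, so
$$\mathbf E\,Z_r(x)\le 2p\,\alpha(r)N/8=3\alpha(r)\ln n.$$
Using $2^y\le1+y$ on $[0,1]$, we obtain $\mathbf E\,2^{Z_r(x)/\alpha(r)}\le n^3$. By Jensen's inequality,
$$\mathbf E\max_rZ_r(x)/\alpha(r)\le4\log_2n.$$
With probability at least $1/2$, the average of this maximum over $[0,16)$ is at most $8\log_2n$. Fix an outcome for which this holds and all pairs are covered.

4) *Choice of offers.* Process the operations in a topological order of the tight edges. An offer for $v$ is *usable* if it starts no earlier than the ends of the offers chosen for all tight predecessors of $v$. Choose a usable offer with the earliest end.

We show that a usable offer exists. Starting at $v$, repeatedly pass to a tight predecessor whose chosen offer ends last. This gives a tight path $v_1,\dots,v_j=v$ in which $v_1$ has no tight predecessor. Some selected piece covers $(v_1,v)$.

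Its offer for $v_1$ is usable. If its offer for $v_i$ is usable and $i<j$, then the offer chosen for $v_i$ ends no later than that offer. Hence its offer for $v_{i+1}$ is usable, too. By induction, $v$ has a usable offer.

5) Give $v$ the type of its chosen offer, and let $T(v)$ be the start of this offer plus $16z(v)$. Then (3.1) holds with $\Pi=16$. For tight edges this follows from step 4, and for the others from $s'\ge1$. The mean overload is at most $8\log_2n$. Apply Lemma 3.2 with $\rho=\lceil\ln n\rceil$. □

# Chapter 5. Worst-Case Examples

## 5.1 A ring of stages

Let $L\ge3$, $1\le I\le L$ and $K_0\ge1$ be integers. We construct a specification with $P_K\ge(LI/96)P^*$ for all $K\le K_0$. Put
$$m=5K_0L,\qquad M=L^2m,\qquad B=MI,\qquad \rho=192LI.$$
For $1\le i\le I$, put
$$\delta_i=B\rho^{I-i},\qquad D_i=B\rho^{i-1}.$$
The product $P_0=D_i\delta_i$ does not depend on $i$.

**Lemma 5.1 (Resource family)** *There is a set $\mathcal A\subseteq\mathbf Z_B^M$ that contains all constant vectors, has size at most $B+MB(2L^2I)^L$, and has the following property. Let $X\subseteq\{1,\dots,M\}\times\mathbf Z_B$ have at least $2Lm$ elements, with at most $m$ in each row $\{l\}\times\mathbf Z_B$. Then some $a\in\mathcal A$ satisfies $(l,a_l)\in X$ for at least $L$ values of $l$.*

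**Proof:** Collect rows greedily into $L$ disjoint groups, each containing at least $m$ and fewer than $2m$ elements of $X$. Let $\varepsilon=m/B=1/(L^2I)$.

A uniformly random vector meets $X$ in a given group with probability at least $1-e^{-\varepsilon}\ge\varepsilon/2$. These events are independent for different groups. Hence $MB(2/\varepsilon)^L$ independent vectors all fail with probability at most $e^{-MB}$. There are at most $2^{MB}$ sets $X$, so some choice works for all of them. Finally, add the constant vectors. □

**Definition 5.1 (Ring)** The resources are the pairs $(i,a)$ with $1\le i\le I$ and $a\in\mathcal A$. Each is a type with one instance.

The *stages* are the triples $(i,l,p)$ with $1\le i\le I$, $1\le l\le M$ and $0\le p<D_i$, in lexicographic order. Stage $(i,l,p)$ contains

- a *main operation* of length $\delta_i$ on each resource $(i,a)$ with $a_l\equiv p\pmod B$;
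- a *probe* of length 1 on each resource $(i',a)$ with $i'<i$.

All operations of a stage precede all operations of the next stage, with displacement 0. All operations of the last stage precede all operations of the first stage, with displacement $B$.

The stages with given $i$ form *class* $i$, and those with given $(i,l)$ form a *segment*.

There are $B$ segments. Because of the constant vectors, each stage has a main operation. For the same reason, two stages of a segment with equal $p\bmod B$ have main operations on a common resource.

## 5.2 The convoy schedule

**Lemma 5.2** $P^*\le2P_0$.

**Proof:** Process the iterations in batches of $B$, one batch after the other. A batch passes through the segments one at a time.

Within a segment of class $i$, divide time into steps of length $\delta_i$. Iteration $j$ of the batch, $0\le j<B$, executes stage $p$ in step $p+j$. Its main operations fill the step. Its probes use time unit $j$ of the step, which exists because $\delta_i\ge B$.

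The stages executed in one step are distinct modulo $B$. Hence their main operations use different resources, while their probes use different time units. Conditions (D) and (N) are immediate.

A segment takes time $(D_i+B-1)\delta_i\le2P_0$. Thus $B$ iterations take time at most $2BP_0$. □

## 5.3 Periodic schedules of the ring

**Lemma 5.3** $P_K\ge LIP_0/48$ *for all $K\le K_0$.*

**Proof:** Take a $K$-periodic schedule with period $H$, and extend it periodically to all $h\in\mathbf Z$. All constraints remain valid. We may assume $H\le KLIP_0$.

A *visit* is the execution of one stage in one iteration. Its *span* is the half-open interval from its first start to its last completion. Each stage has $K$ visits per period.

1) *Occupancy.* Consider a run of consecutive stages. An iteration is *inside* the run from the start of its first visit to the run until the end of its last one.

Iteration $h+B$ begins only after iteration $h$ has ended. Hence at most $B$ iterations are inside the whole sequence of stages at any time. Exactly $K$ iterations enter a run during $(0,H]$. By periodicity, the number inside a run never exceeds its value at time 0 by more than $K$.

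Call a class *good* if at most $2M$ iterations are inside it at time 0. At least $I/2$ classes are good. In a good class, at most $3M$ visits are in progress at any time.

Call a segment *light* if at most 4 iterations are inside it at time 0. A good class has at least $M/2$ light segments. In each of them, at most $5K_0$ visits are in progress at any time.

2) *Time belonging to a class.* Let $U_i$ be the set of times at which a main operation of some class $i'<i$ is running. Let $\Omega_i$ be the set of times outside $U_i$ at which a main operation of class $i$ is running, and let $e_i$ be its measure per period.

The sets $\Omega_i$ are disjoint, so $H\ge\sum_ie_i$. It suffices to prove $e_i>KLP_0/24$ for each good class. Suppose that this fails for a good class $i$.

3) *Cut points.* Choose a minimal periodic family of execution intervals of main operations of classes $i'<i$ whose union is $U_i$. By minimality, no time lies in three of them. Each has length at least $\rho\delta_i$. Hence they have at most $4H/(\rho\delta_i)\le KD_i/48$ endpoints per period. Declare these endpoints to be *cut points*. For $i=1$, there are none.

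Add $\lfloor e_i/(L\delta_i)\rfloor+1$ further cut points per period that divide $\Omega_i$ into parts of equal measure. Each *frame* $\Phi$, meaning an interval between consecutive cut points, then satisfies
$$|\Omega_i\cap\Phi|<L\delta_i. \tag{5.1}$$
Since $D_i\ge48$, the number $F\ge1$ of cut points per period satisfies
$$F\le KD_i/48+KD_i/24+1\le KD_i/12.$$

4) *Clean visits.* Call a visit of class $i$ *clean* if its span has no cut point in its interior. A clean visit lies in one frame.

Its span also avoids $U_i$. Otherwise it would meet one of the intervals chosen in step 3. As the endpoints of this interval are cut points, the span would be contained in it. This is impossible, because the visit has a probe on the resource that is busy throughout that interval.

Hence the main operations of a clean visit in frame $\Phi$ run within $\Omega_i\cap\Phi$.

5) *A frame with many visits.* The light segments of class $i$ have at least $KD_iM/2\ge6MF$ visits per period. By step 1, at most $3MF$ of them are not clean. Thus some frame $\Phi$ contains at least $3M$ clean visits of light segments. Let $X$ be the set of pairs $(l,\,p\bmod B)$ of these visits.

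Visits with the same pair have main operations on a common resource. By (5.1), there are fewer than $L$ of them. Therefore $|X|\ge3M/L=3Lm$.

Each of the visits is in progress for time at least $\delta_i$ within $\Omega_i\cap\Phi$. In a light segment, at most $5K_0$ are in progress simultaneously. By (5.1), each light segment contributes fewer than $5K_0L=m$ visits. So each row of $X$ has at most $m$ elements.

By Lemma 5.1, some resource $(i,a)$ executes main operations of $L$ of these visits. They are disjoint in time, have length $\delta_i$, and lie in $\Omega_i\cap\Phi$. This contradicts (5.1). □

**Proof of Theorem 2.2:** Lemmas 5.2 and 5.3 give $P_K\ge(LI/96)P^*$ for all $K\le K_0$.

The ring has at most $BD_I$ stages, each with at most $I|\mathcal A|$ operations. We have $B\le5K_0L^4$, $\rho\le192L^2$ and $|\mathcal A|\le2B^2(2L^3)^L$. Hence
$$|V|\le2LB^4(384L^5)^L\le K_0^4L^{20L}.$$
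Each resource is used because $D_i\ge B$, so $|V_T|\le|V|$.

Take $K_0=\lfloor n^{1/5}\rfloor$ and the largest $L$ with $L^{20L}\le n^{1/5}$. Then $|V|\le n$ and $L=\Theta(\Lambda(n))$. The choice $I=L$ proves part 1. For $I=1$ there are no probes and all execution times are equal, which proves part 2. □

## 5.4 Operations with several resources

Finally, we show that the upper bounds need the assumption of one resource per operation.

**Example 5.1** Take a chain of $n=B^2$ unit operations $v_1,\dots,v_n$, closed by an edge with displacement $B$. For each pair with $|p-p'|\ge B$, introduce a single resource that both $v_p$ and $v_{p'}$ must hold while they run.

As in Lemma 5.2, a convoy of $B$ iterations takes time $B^2+B-1$. Hence $P^*\le B+1$.

Now consider a fully-static schedule with period $\Pi$. Divide the chain into $B$ blocks of $B$ consecutive operations. In one iteration, the spans of the blocks have total length at most $B\Pi$. So at least $B/2$ blocks have span at most $2\Pi$, and at least $B/4$ of these have indices of equal parity.

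Modulo $\Pi$, the operations of each such block occupy a set of measure at least $B/2$. These sets are disjoint, because any two operations from different such blocks share a resource. Thus $\Pi\ge B^2/8$, and $P_1/P^*\ge\sqrt n/16$.

# Chapter 6. Summary and Conclusions

We have considered non-preemptive operations that occupy one resource each and do not overlap their own next iteration. For prescribed resource types, the worst-case price of a fully-static schedule is $\Theta((\log n/\log\log n)^2)$. For equal execution times it is $\Theta(\log n/\log\log n)$. An exact model of fully-static schedules is therefore always within a polylogarithmic factor of the best possible throughput. Unfolding up to $n^{1/5}$ times does not improve the worst case.

Three questions remain open. With module selection, Theorem 4.1 exceeds the lower bounds of Theorem 2.2 by a factor $O(\log\log n)$. We do not know whether some larger polynomial unfolding factor always gives a constant loss. Finally, our constructions start from a good schedule, and they do not yield a polynomial-time approximation algorithm.

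# Bibliography

[BH11] A. Benabid and C. Hanen. Worst case analysis of decomposed software pipelining for cyclic unitary RCPSP with precedence delays. *Journal of Scheduling*, 14, 2011.

[CDR98] P.-Y. Calland, A. Darte, and Y. Robert. Circuit retiming applied to decomposed software pipelining. *IEEE Trans. on Parallel and Distributed Systems*, 9(1):24–35, 1998.

[FS02] U. Feige and C. Scheideler. Improved bounds for acyclic job shop scheduling. *Combinatorica*, 22, 2002.

[Gha15] M. Ghaffari. Near-optimal scheduling of distributed algorithms. In *Proc. PODC*, 2015.

[GPSS01] L. A. Goldberg, M. Paterson, A. Srinivasan, and E. Sweedyk. Better approximation guarantees for job-shop scheduling. *SIAM J. Discrete Mathematics*, 14, 2001.

[GS94] F. Gasperoni and U. Schwiegelshohn. Generating close to optimum loop schedules on parallel processors. *Parallel Processing Letters*, 4:391–403, 1994.

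[HM95] C. Hanen and A. Munier. A study of the cyclic scheduling problem on parallel processors. *Discrete Applied Mathematics*, 57, 1995.

[LMR94] F. T. Leighton, B. M. Maggs, and S. B. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 14, 1994.

[LST90] J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 46:259–271, 1990.

[MPX13] G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. In *Proc. SPAA*, 2013.

[MS11] M. Mastrolilli and O. Svensson. Hardness of approximating flow and job shop scheduling problems. *Journal of the ACM*, 58, 2011.

[PM91] K. K. Parhi and D. G. Messerschmitt. Static rate-optimal scheduling of iterative data-flow programs via optimum unfolding. *IEEE Trans. on Computers*, 40, 1991.

[RG81] B. R. Rau and C. D. Glaeser. Some scheduling techniques and an easily schedulable horizontal architecture for high performance scientific computing. In *Proc. 14th Workshop on Microprogramming*, 1981.

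[SSW94] D. B. Shmoys, C. Stein, and J. Wein. Improved approximation algorithms for shop scheduling problems. *SIAM J. Computing*, 23, 1994.

[TT96] J. Teich and L. Thiele. A flow-based approach to solving resource-constrained scheduling problems. TIK-Report 17, ETH Zurich, April 1996.
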